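# Tight Performance Bounds for λ Policy Iteration with Small Steps, and Application to Optimistic TD(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Approximate λ Policy Iteration on finite discounted Markov Decision Processes. Let $H=1/(1-\gamma)$ and $m=1/(1-\lambda\gamma)$. For errors of size $\epsilon$, Scherrer (2007) bounded the asymptotic loss by $2\gamma\epsilon H^2$ for all $\lambda$, and asked how $\lambda$ influences performance. We answer this question for the version with a step size, in which each approximate target is averaged exactly into the current value, with the same weight $\alpha$ at all states. For $\gamma\ge1/2$ and $\alpha\le 1/(40\sqrt{mH})$, the worst-case asymptotic loss is, up to universal constants,
$$\epsilon H\Big(m+\min\big\{\sqrt{mH},\,H/m\big\}\Big).$$
It is of order $\epsilon H^{3/2}$ for each fixed $\lambda<1$, and it is not monotone in $\lambda$. If the evaluated policies are softmax policies of low temperature, and the step is small enough for that temperature, the worst-case order becomes $\epsilon H\sqrt{H/m}$, which decreases with $\lambda$. The proofs rest on a nonlinear change of variable that turns the algorithm into an averaged contraction, up to a term caused by policy switches. The upper bounds also hold almost surely for synchronous Optimistic TD(λ) with biased targets and Robbins–Monro step sizes.

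## 1. Introduction

λ Policy Iteration (Bertsekas and Ioffe, 1996) connects Value Iteration ($\lambda=0$) to Policy Iteration ($\lambda=1$). It is meant to be run with approximations, so one would like to know how $\lambda$ affects the damage done by errors. Scherrer (2007) proved that errors of size $\epsilon$ cause an asymptotic loss of at most $2\gamma\epsilon/(1-\gamma)^2$. He noted that $\lambda$ is absent from this bound, and asked for an analysis that tracks its influence.

When each target replaces the current value, the worst case is indeed the same for all $\lambda$ (Proposition 1). Reinforcement Learning implementations, however, usually move only a fraction $\alpha$ of the way to the target. We show that $\lambda$ then matters, and we find the exact order of the worst-case loss for small $\alpha$ and every $\lambda\in[0,1]$. No structural assumption is made on the decision process, and the constants do not depend on the number of states.

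The answer involves the horizon of the problem, $H=1/(1-\gamma)$, and the depth of one evaluation, $m=1/(1-\lambda\gamma)\in[1,H]$. The table gives the order of the worst-case loss divided by $\epsilon$, under the conditions of the statements cited.

| | $m=1$ ($\lambda=0$) | $m=H^{1/3}$ | $m=H^{1/2}$ | $m=H$ ($\lambda=1$) |
|---|---|---|---|---|
| Full steps (Proposition 1) | $H^2$ | $H^2$ | $H^2$ | $H^2$ |
| Small steps, greedy (Theorems 6 and 7) | $H^{3/2}$ | $H^{5/3}$ | $H^{3/2}$ | $H^2$ |
| Small steps, softmax (Theorem 9) | $H^{3/2}$ | $H^{4/3}$ | $H^{5/4}$ | $H$ |

The last two rows differ because a greedy policy can change at every iteration, however small the step. This is known as *chattering* (Bertsekas and Tsitsiklis, 1996, Section 6.4). Our results give its worst-case cost.

Sections 2 and 3 present the setting, the algorithm and earlier work. Section 4 explains the method. Sections 5 and 6 give the bounds for greedy and softmax policies, and Section 7 treats sampled targets. The proofs are in the appendices.

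**Notations.** The norm $\|\cdot\|$ is the max norm. Inequalities between vectors are componentwise, and a scalar is identified with a constant vector. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. The symbols $O(\cdot)$ and $\asymp$ hide universal constants only.

## 2. Framework and Known Bounds

### 2.1 Markov Decision Processes

A Markov Decision Process (MDP) has a finite state space $X$, finite action sets, transition probabilities $p(y|x,a)$, rewards $r(x,a)$ and a discount factor $\gamma\in(0,1)$. Let $|\mathcal A|\ge2$ bound the number of actions per state. A stationary policy $\pi$, possibly randomized, has reward vector $r^\pi$, transition matrix $P^\pi$ and Bellman operator $T^\pi v=r^\pi+\gamma P^\pi v$. Its value $v^\pi$ is the fixed point of $T^\pi$.

Put $Q_v(x,a)=r(x,a)+\gamma\sum_y p(y|x,a)v(y)$ and $Tv(x)=\max_aQ_v(x,a)$. The optimal value $v_*$ is the fixed point of $T$. A deterministic policy is **greedy** for $v$ if $T^\pi v=Tv$, and the **loss** of $\pi$ is $\|v_*-v^\pi\|$. For a greedy policy, $v^\pi-v=(I-\gamma P^\pi)^{-1}(Tv-v)$, so
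$$\|v_*-v^\pi\|\le\|v_*-v\|+H\|(Tv-v)^-\|\le 2H\|Tv-v\|.\tag{1}$$

### 2.2 Error Propagation

The bound $2\gamma\epsilon H^2$ is classical for Approximate Value and Policy Iteration (Bertsekas and Tsitsiklis, 1996). Munos (2003, 2007) gave $L_p$ versions. These were extended to λ Policy Iteration by Scherrer (2007) and to Modified Policy Iteration by Scherrer et al. (2012). Lesner and Scherrer (2013) proved tightness in max norm for the latter.

Other algorithms achieve a loss linear in $H$. They use mixtures of policies (Kakade and Langford, 2002), non-stationary policies (Scherrer and Lesner, 2012) or Kullback–Leibler regularization (Vieillard et al., 2020). We do not improve on that order. Our subject is λ Policy Iteration itself and the role of $\lambda$ in it.

## 3. λ Policy Iteration with a Step Size

### 3.1 The Algorithm

For $\lambda\in[0,1]$, let
$$T^\pi_\lambda v=v+(I-\lambda\gamma P^\pi)^{-1}(T^\pi v-v).$$
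Given $v_0$ and a step size $\alpha\in(0,1]$, the algorithm takes $\pi_{k+1}$ greedy for $v_k$ and sets
$$v_{k+1}=(1-\alpha)v_k+\alpha\big(T_\lambda^{\pi_{k+1}}v_k+\epsilon_{k+1}\big).\tag{2}$$
The errors are arbitrary subject to $\|\epsilon_k\|\le\epsilon$. They affect the target, and the averaging is exact. This is the situation for a linear architecture, where one fits the target and then averages the old and new weights.

In the **softmax variant** with temperature $\tau>0$, the policy $\pi_{k+1}(a|x)$ is proportional to $\exp(Q_{v_k}(x,a)/\tau)$. The greedy variant is denoted by $\tau=0$. In both variants the output is a greedy policy for $v_k$, and we write $\ell_k$ for its loss.

### 3.2 Earlier Analyses

The case $\alpha=1$ is the usual algorithm.

**Proposition 1 (Full steps).** *Let $\alpha=1$ and $\tau=0$. For every $\lambda\in[0,1]$, the supremum of $\limsup_k\ell_k$ over all finite MDPs and all runs is $2\gamma\epsilon H^2$.*

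The upper bound is that of Scherrer (2007). The lower bound comes from the chain used by Bertsekas and Tsitsiklis (1996) and Lesner and Scherrer (2013). Appendix E checks that this chain works for every $\lambda$.

With decreasing steps and unbiased sampling noise, (2) is the Optimistic TD(λ) algorithm whose convergence was proved by Tsitsiklis (2002).

For $\lambda=0$, (2) is a Krasnosel'skii–Mann iteration. Square-root estimates for such iterations are due to Baillon and Bruck (1996) and Cominetti et al. (2014), and, with errors, to Bravo et al. (2019). Lee and Ryu (2025) study such rates for average-reward MDPs. The upper bound $H^{3/2}$ at $\lambda=0$ belongs to this circle of ideas.

For $\lambda=1$, the softmax variant is close to entropy-regularized natural policy gradient, whose stability under evaluation errors was proved by Cen et al. (2022). For $0<\lambda<1$, we know of no earlier bound for (2) of order below $\epsilon H^2$ that holds for all MDPs and all bounded errors.

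## 4. Overview of the Analysis

### 4.1 Why the Usual Arguments Do Not Suffice

Scherrer's analysis bounds the negative part of the Bellman residual by $O(\epsilon H/m)$. It then pays a factor $m$ for one evaluation and a factor $H$ for accumulation over iterations. The depth $m$ cancels, and the step size plays no part.

Krasnosel'skii–Mann estimates do exploit the step size, but they require a nonexpansive map. For $\lambda>0$ the update can be discontinuous, and Scherrer (2007) showed that no norm makes it a contraction. We therefore change variables.

### 4.2 The Main Lemmas

For $\tau>0$ let $Sv(x)=\tau\ln\sum_a\exp(Q_v(x,a)/\tau)$, and for $\tau=0$ let $S=T$. The operator $S$ is a $\gamma$-contraction, with fixed point $v_\tau$. Write $P_k=P^{\pi_k}$. By convexity,
$$Sv\ge Sv_k+\gamma P_{k+1}(v-v_k)\quad\text{for all }v.\tag{3}$$
Both $Sv_k-Tv_k$ and $Sv_k-T^{\pi_{k+1}}v_k$ lie in $[0,\tau\ln|\mathcal A|]$. We use the following objects:

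- the **residual** $b_k=Sv_k-v_k$;
- the **velocity** $\phi_k=(v_{k+1}-v_k)/\alpha$;
- the **switching gain** $c_k=(Sv_{k+1}-Sv_k)/\alpha-\gamma P_{k+1}\phi_k$;
- the **transformed value** $z_k=v_k-\lambda Sv_k$.

Equation (2) becomes
$$(I-\lambda\gamma P_{k+1})\phi_k=b_k+\zeta_k,\qquad \|\zeta_k\|\le\eta:=2\epsilon+\tau\ln|\mathcal A|.\tag{4}$$
Applying (3) at indices $k$ and $k+1$ gives
$$0\le c_k\le\gamma(P_{k+2}-P_{k+1})\phi_k.\tag{5}$$
As in Scherrer (2007), put $\beta=(1-\lambda)\gamma m=1-m/H$ and $A_k=(1-\lambda\gamma)(I-\lambda\gamma P_k)^{-1}P_k$. The matrix $A_k$ is stochastic, and $(I-\lambda\gamma P_k)^{-1}(I-\gamma P_k)=I-\beta A_k$. The first lemma is his argument with a step size inserted.

**Lemma 2 (Coarse bounds).** *For every $\alpha\in(0,1]$,*
$$b_{k+1}=b_k+\alpha(\beta A_{k+1}-I)(b_k+\zeta_k)+\alpha c_k.\tag{6}$$
*Moreover, $\limsup\|b_k^-\|\le2\eta H/m$ and $\limsup\|v_k-v_\tau\|\le3\eta H^2$.*

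**Lemma 3 (Change of variable).** *The map $v\mapsto v-\lambda Sv$ has an $m$-Lipschitz inverse $V$. The map $F(z)=(1-\lambda)SV(z)$ is a $\beta$-contraction, and its fixed point $z_*$ satisfies $V(z_*)=v_\tau$. Moreover, $b_k=F(z_k)-z_k$ and*
$$z_{k+1}=z_k+\alpha\big(F(z_k)-z_k+\zeta_k-\lambda c_k\big).\tag{7}$$

For $\tau=0$ and $\lambda<1$, the map $F$ is a rescaling of the multi-step Bellman operator of Efroni et al. (2018). It is also related to the proximal view of temporal differences (Bertsekas, 2018). Evaluating it requires solving an MDP. Equation (7) shows that the one-step algorithm follows it without ever doing so. For $\lambda=1$, (7) reflects the familiar decay of the residual along the Newton flow (Smale, 1976).

The difficulty is the term $\lambda c_k$, which does not vanish as $\alpha\to0$ when greedy policies chatter. The next lemma bounds it by a telescoping term plus a constant.

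**Lemma 4 (Switching gains).** *If $\|b_k\|+\eta\le\Gamma$, then*
$$0\le\lambda c_k\le\phi_{k+1}-\phi_k+2m(\eta+\alpha\Gamma).$$

For small steps, chattering thus acts on average like an extra error of size $m\eta$. The last ingredient is a variant of the Krasnosel'skii–Mann estimates cited above.

**Lemma 5 (Averaged contractions).** *Let $F$ be a $\beta$-contraction with fixed point $z_*$, let $\alpha\le1/2$, and let $z_{k+1}=z_k+\alpha(F(z_k)-z_k+e_k)$ with $\limsup\|e_k\|\le E$. Then*
$$\limsup\|z_k-z_*\|\le\frac E{1-\beta},\qquad \limsup\frac{\|z_{k+1}-z_k\|}\alpha\le\frac{3E}{\sqrt{1-\beta}}.$$
*For a bounded sequence indexed by $\mathbb Z$, the same holds with $\sup$ in place of each $\limsup$.*

## 5. Performance Bounds with Greedy Policies

**Theorem 6 (Upper bound).** *Let $\tau=0$, $\lambda\in[0,1]$ and $0<\alpha\le1/(40\sqrt{mH})$. On every finite MDP, every run of (2) satisfies*
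$$\limsup_k\ell_k\le\epsilon H\Big(18m+\min\big\{52\sqrt{mH},\,4H/m\big\}\Big).$$

**Theorem 7 (Lower bound).** *There is a universal $c>0$ with the following property. For all $\gamma\in[1/2,1)$, $\lambda\in[0,1]$, $\alpha\in(0,1/2]$ and $\epsilon>0$, there are a finite MDP and a run of (2) with $\tau=0$ such that*
$$\limsup_k\ell_k\ge c\,\epsilon H\Big(m+\min\big\{\sqrt{mH},\,H/m\big\}\Big).$$
*The greedy policy is unique at every iteration of this run.*

When both theorems apply, the worst-case loss has order
$$\begin{cases}\epsilon H^{3/2}m^{1/2}&\text{if }1\le m\le H^{1/3},\\ \epsilon H^2/m&\text{if }H^{1/3}\le m\le H^{1/2},\\ \epsilon Hm&\text{if }H^{1/2}\le m\le H.\end{cases}$$
The best order, $\epsilon H^{3/2}$, is reached in two separate regimes: $\lambda$ bounded away from $1$, and $1-\lambda\gamma\asymp\sqrt{1-\gamma}$. For Policy Iteration, no step size $\alpha\le 1/2$ improves on $\epsilon H^2$.

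The lower bound combines three constructions. A *ladder* uses chattering to drive a value steadily downwards. A *cascade* of ladders adds up these declines so that they reach one state together. A *probe* turns the resulting fall into a bad greedy decision.

Theorem 6 also holds in the span seminorms of Scherrer (2007). For a distribution $\nu$ of full support and $1\le p<\infty$, let
$$\operatorname{span}_{p,\nu}[u]=2\min_{t\in\mathbb R}\Big(\sum_x\nu(x)|u(x)-t|^p\Big)^{1/p},\qquad C(\nu)=\max_{x,a,y}\frac{p(y|x,a)}{\nu(y)}.$$

**Corollary 8 (Span seminorm bound).** *Under the conditions of Theorem 6 on $\tau$ and $\alpha$, its conclusion holds with $\epsilon=\frac12C(\nu)^{1/p}\limsup_k\operatorname{span}_{p,\nu}[\epsilon_k]$.*

## 6. Performance Bounds with Softmax Policies

For a fixed $\tau>0$, the switching gain tends to zero with $\alpha$. This removes the extra error of size $m\eta$.

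**Theorem 9 (Softmax policies).** *Let $\lambda\in[0,1]$, $\tau>0$ and $\eta=2\epsilon+\tau\ln|\mathcal A|$.*

*(i) If $0<\alpha\le\tau/(400\,\eta\, m^3H)$, then on every finite MDP every run satisfies*
$$\limsup_k\ell_k\le18\,\eta H\sqrt{H/m}=18\,\eta\,\frac{\sqrt{1-\lambda\gamma}}{(1-\gamma)^{3/2}}.$$

*(ii) If $\gamma\ge1/2$, $0<\alpha\le1/2$ and $\tau\le\epsilon/8$, there are a finite MDP with at most two actions per state and a run such that $\limsup_k\ell_k\ge c\,\epsilon H\sqrt{H/m}$, with $c>0$ universal.*

The two parts match when $\tau\le\epsilon/8$ and $\tau\ln|\mathcal A|\le\epsilon$. In that regime the worst-case order falls steadily with $\lambda$, from $\epsilon H^{3/2}$ to $\epsilon H$.

## 7. Application to Optimistic TD(λ)

We now let the target be sampled. At iteration $k$, simulate from every state $x_0$ a fresh trajectory $(x_t,a_t)$ under $\pi_{k+1}$, and form the λ-return
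$$\hat w_k(x_0)=\sum_{t\ge0}(\lambda\gamma)^t\big[r(x_t,a_t)+(1-\lambda)\gamma v_k(x_{t+1})\big].$$
Its conditional expectation is $T_\lambda^{\pi_{k+1}}v_k$. The update is
$$v_{k+1}=(1-\alpha_k)v_k+\alpha_k(\hat w_k+\epsilon_{k+1}).\tag{8}$$
The bias satisfies $\|\epsilon_k\|\le\epsilon$ and may depend on the samples.

**Theorem 10 (Biased Optimistic TD(λ)).** *Let $\alpha_k\in(0,1]$ be deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. With greedy policies, almost surely,*
$$\limsup_k\ell_k\le\epsilon H\Big(2m+\min\big\{8\sqrt{mH},\,2H/m\big\}\Big).$$
*With softmax policies of fixed temperature, almost surely, $\limsup_k\ell_k\le10\,\eta H\sqrt{H/m}$.*

Only the bias enters these bounds, and the sampling variance does not. For $\epsilon=\tau=0$, the proof recovers the convergence theorem of Tsitsiklis (2002). Some restriction on the update frequencies is needed, since optimistic schemes with non-uniform updates can fail even without bias (Chen, 2026; Oliviers and Vinnicombe, 2026).

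## 8. Conclusion and Future Work

For small constant steps, we have determined how the worst-case loss of Approximate λ Policy Iteration depends on $\lambda$ and $\gamma$. A larger $\lambda$ strengthens the contraction of Lemma 3, but it also lets chattering magnify errors by a factor of order $m$. With greedy policies these effects compete and produce three regimes. With softmax policies only the first effect remains.

Several questions stay open. We do not know the exact order for steps between $1/(40\sqrt{mH})$ and $1$, and our step size conditions may be conservative. Our lower bounds use constant steps and adversarial errors, so they do not show that Theorem 10 is tight, or that least squares errors attain the worst case. Undiscounted problems such as Tetris are not covered.

# Appendices

## A. Proofs of Lemmas 2–5 (core lemmas)

### A.1 Proof of Lemma 2 (coarse bounds)

By definition of $c_k$, we have $b_{k+1}=b_k+\alpha(\gamma P_{k+1}-I)\phi_k+\alpha c_k$. With (4), this gives (6). Since $c_k\ge0$,
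$$\|b_{k+1}^-\|\le(1-\alpha m/H)\|b_k^-\|+2\alpha\eta,$$
which proves the bound on $b_k^-$.

Let $d_k=v_k-v_\tau$. Inequality (3) at $v=v_\tau$ gives $b_k\le(\gamma P_{k+1}-I)d_k$. By (4),
$$d_{k+1}\le\big((1-\alpha)I+\alpha\beta A_{k+1}\big)d_k+\alpha m\eta,$$
so $\limsup\|d_k^+\|\le\eta H$.

Let $P_\tau$ be the matrix of a greedy or softmax policy for $v_\tau$. Convexity gives $b_k\ge(\gamma P_\tau-I)d_k$. Expanding the inverse in (4) gives $\phi_k\ge b_k-m(\|b_k^-\|+\eta)$. Hence
$$d_{k+1}\ge\big((1-\alpha)I+\alpha\gamma P_\tau\big)d_k-\alpha m(\|b_k^-\|+\eta),$$
and $\limsup\|d_k^-\|\le Hm(2\eta H/m+\eta)\le3\eta H^2$. ∎

### A.2 Proof of Lemma 3 (change of variable)

For each $z$, the map $v\mapsto z+\lambda Sv$ is a $\lambda\gamma$-contraction. Its fixed point $V(z)$ is therefore unique and $m$-Lipschitz in $z$. So $F$ has Lipschitz constant $(1-\lambda)\gamma m=\beta$. For $v=V(z)$,
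$$F(z)-z=(1-\lambda)Sv-v+\lambda Sv=Sv-v,$$
which also identifies the fixed point. Finally,
$$z_{k+1}-z_k=\alpha(I-\lambda\gamma P_{k+1})\phi_k-\alpha\lambda c_k,$$
and (4) gives (7). ∎

### A.3 Proof of Lemma 4 (switching gains)

Subtracting (4) at index $k$ from (4) at index $k+1$ gives
$$(I-\lambda\gamma P_{k+2})(\phi_{k+1}-\phi_k)=(b_{k+1}-b_k)+(\zeta_{k+1}-\zeta_k)+\lambda\gamma(P_{k+2}-P_{k+1})\phi_k.$$
The first term on the right is at least $-2\alpha\Gamma$ by (6). The second is at least $-2\eta$. The third is at least $\lambda c_k$ by (5).

The matrix $(I-\lambda\gamma P_{k+2})^{-1}$ dominates $I$ entrywise and has row sums $m$. Since $c_k\ge0$, multiplying by it yields $\phi_{k+1}-\phi_k\ge\lambda c_k-2m(\eta+\alpha\Gamma)$. ∎

### A.4 Proof of Lemma 5 (averaged contractions)

The first bound follows from $\|z_{k+1}-z_*\|\le(1-\alpha(1-\beta))\|z_k-z_*\|+\alpha\|e_k\|$. In particular $(z_k)$ is bounded.

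For the second we compare iterates at all lags, as in Baillon and Bruck (1996) and Cominetti et al. (2014). By continuity we may assume $\beta>0$. Let $\bar\alpha=1-\alpha$ and $p_i=\alpha\bar\alpha^{i-1}$. Put $y_k=F(z_k)+e_k$, with $y_k=z_0$ for $k<0$. Then $z_k=\sum_{j\ge1}p_jy_{k-j}$, and
$$z_{k+s}-z_k=\sum_{i=1}^sp_i(y_{k+s-i}-z_k)=\sum_{i=1}^s\sum_{j\ge1}p_ip_j(y_{k+s-i}-y_{k-j}).$$
The bounded function $\omega(s)=\limsup_k\|z_{k+s}-z_k\|$, $s\ge1$, therefore satisfies
$$\omega(s)\le\sum_{i=1}^s\sum_{j\ge1}p_ip_j\big(2E+\beta\,\omega(s-i+j)\big).\tag{9}$$
The right side defines a monotone $\beta$-contraction on bounded functions, so $\omega$ lies below its fixed point. We now compute that fixed point.

Choose $x\in(0,1)$ with $\bar\alpha x^2=(1-\beta)(1-\alpha x)$, and set $\theta=1-\alpha x$. Then $\beta\theta=(1-x)(1+\bar\alpha x)$, and
$$\sum_{i=1}^sp_i\theta^{s-i}=\frac{\theta^s-\bar\alpha^s}{1-x},\qquad\sum_{j\ge1}p_j\theta^j=\frac\theta{1+\bar\alpha x}.$$
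Substituting $\bar\omega(s)=\frac{2E}{1-\beta}(1-\theta^s)$ into the right side of (9) gives
$$\frac{2E}{1-\beta}\big[(1-\bar\alpha^s)-(\theta^s-\bar\alpha^s)\big]=\bar\omega(s).$$
Thus $\omega(1)\le2E\alpha x/(1-\beta)$, and the claim follows from $x\le\sqrt{2(1-\beta)}$. For a bounded two-sided sequence, the same identities hold without any convention on negative indices, and one takes suprema. ∎

## B. Proofs of Theorem 6, Corollary 8 and Theorem 9(i) (upper bounds)

### B.1 A common estimate

We show that for all $\tau\ge0$ and $\alpha\le1/(40\sqrt{mH})$,
$$\Gamma_0:=\limsup\|b_k\|+\eta\le26\,\eta\sqrt{mH},\qquad\limsup\|v_k-v_\tau\|\le9\,\eta mH.\tag{10}$$

By Lemma 2, $\Gamma_0$ is finite. Fix $\Gamma>\Gamma_0$, and discard initial iterations so that $\|b_k\|+\eta\le\Gamma$ for all $k$. Then $\|\phi_k\|\le m\Gamma$ by (4). Put $\Lambda=2m(\eta+\alpha\Gamma)$.

We spread the switching gains over time by passing them through a queue. Define, componentwise,
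$$q_0=0,\qquad q_{k+1}=(q_k+\lambda c_k-\Lambda)^+,\qquad\hat c_k=q_k+\lambda c_k-q_{k+1}\in[0,\Lambda].$$
Lemma 4 and induction give $q_k\le\phi_k+m\Gamma$, so $\|q_k\|\le2m\Gamma$. By (7), the sequence $\tilde z_k=z_k+\alpha q_k$ satisfies
$$\tilde z_{k+1}=\tilde z_k+\alpha(b_k+\zeta_k-\hat c_k).\tag{11}$$
The map $z\mapsto F(z)-z$ is $2$-Lipschitz, so $\|b_k-(F(\tilde z_k)-\tilde z_k)\|\le4\alpha m\Gamma$. Lemma 5 therefore applies to $\tilde z_k$, with errors bounded by
$$\eta+\Lambda+4\alpha m\Gamma\le E:=3m\eta+6\alpha m\Gamma.$$
Its second bound, together with (11) and $m\le\sqrt{mH}$, yields
$$\Gamma_0\le3E\sqrt{H/m}+2\eta+\Lambda\le\sqrt{mH}\,(13\eta+20\alpha\Gamma).$$
Let $\Gamma\downarrow\Gamma_0$. As $20\alpha\sqrt{mH}\le1/2$, we obtain the first part of (10), and hence $\alpha\Gamma_0\le0.65\,\eta$. The first bound of Lemma 5 then gives
$$\limsup\|z_k-z_*\|\le(3\eta+6\alpha\Gamma_0)H+2\alpha m\Gamma_0\le9\eta H.$$
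Since $V$ is $m$-Lipschitz, the second part of (10) follows.

### B.2 Proof of Theorem 6

Here $\eta=2\epsilon$ and $v_\tau=v_*$. By (10) and Lemma 2,
$$\limsup\|b_k^-\|\le\min\{26\eta\sqrt{mH},\,2\eta H/m\}.$$
Insert this and the second part of (10) into (1). ∎

### B.3 Proof of Corollary 8

Adding constants to the errors shifts the values by constants and leaves the policies unchanged. So we may assume that the $L_p(\nu)$ norm of each $\epsilon_k$ is half its span seminorm.

The functions $Q_k=Q_{v_k}$ obey (2) on state-action pairs, with the state-action Bellman operators and with errors $\gamma\sum_yp(y|x,a)\epsilon_{k+1}(y)$. By Jensen's inequality these errors are at most $\frac12C(\nu)^{1/p}\operatorname{span}_{p,\nu}[\epsilon_{k+1}]$ in absolute value.

The optimal state-action operator $\hat T$ is a $\gamma$-contraction satisfying (3), so Lemma 2 and (10) apply to $Q_k$. Since initial iterations may be discarded, only the upper limit of the errors matters. Finally, for $\pi=\pi_{k+1}$, and with $Q_*=Q_{v_*}$ and $Q^\pi=Q_{v^\pi}$,
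$$v_*(x)-v^\pi(x)\le\|Q_*-Q_k\|+(Q_k-Q^\pi)(x,\pi(x))\le\|Q_*-Q_k\|+H\|(\hat TQ_k-Q_k)^-\|.$$
This replaces (1). ∎

### B.4 Proof of Theorem 9(i)

Since $\eta\ge\tau\ln2$, the condition on $\alpha$ implies that of (10). Hence $\limsup\|\phi_k\|^2\le676\,\eta^2m^3H$.

The second derivative of $u\mapsto\tau\ln\sum_ae^{u_a/\tau}$ in a direction $d$ is the variance of $d$ under the softmax distribution, divided by $\tau$. Taylor's formula gives
$$0\le c_k\le\frac\alpha{2\tau}\|\phi_k\|^2,\tag{12}$$
so $\limsup\|c_k\|\le\eta$.

Apply Lemma 5 to (7) with $E=2\eta$. It gives $\limsup\|b_k\|\le6\eta\sqrt{H/m}+2\eta$. Therefore $\limsup\|Tv_k-v_k\|\le9\eta\sqrt{H/m}$, and (1) concludes. ∎

## C. Proofs of Theorems 7 and 9(ii) (lower bounds)

In this appendix, $\gamma\ge1/2$ and $\alpha\le1/2$. A prime on a quantity indexed by $k$ denotes its value at iteration $k+1$.

### C.1 Simulating reward perturbations

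In a **perturbed run**, we choose any greedy policy $\pi_{k+1}$ for $v_k$ and set
$$v_{k+1}=v_k+\alpha\big[(I-\lambda\gamma P_{k+1})^{-1}(b_k+\zeta_k)+e_k\big].$$
We call $\zeta_k$ the reward perturbation and $e_k$ the direct error.

**Lemma 11 (Simulation).** *Consider a perturbed run with $\|\zeta_k\|,\|e_k\|\le\eta_0$, where $\eta_0>0$ and the entries of the $\zeta_k$ lie in a finite set $Z\subset[-\eta_0,\eta_0]$. Then some finite MDP has a run of (2) with $\|\epsilon_k\|\le4\eta_0$, with unique greedy policies, and with at least the same loss at every iteration.*

*Proof.* Suppose first that $\lambda\gamma\ge1/2$. The new actions are pairs $(a,\zeta)$ with $\zeta\in Z$. The new states are pairs $(y,\sigma)$, where the tag $\sigma$ is a triple $(x,a,\zeta)$. From $(x,\sigma)$, action $(a,\zeta)$ earns $r(x,a)+\zeta/\lambda$ and leads to $(y,(x,a,\zeta))$ with probability $p(y|x,a)$. Define
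$$\tilde v_k(y,\sigma)=v_k(y)+h_k(\sigma),\qquad h_k(x,a,\zeta)=-\frac\zeta{\lambda\gamma}-\alpha\eta_0\,\mathbf 1\big[(a,\zeta)\ne(\pi_{k+1}(x),\zeta_k(x))\big].$$
Under $\tilde v_k$, action $(a,\zeta)$ has value $Q_{v_k}(x,a)$ minus $\gamma\alpha\eta_0$ times the indicator. So $(\pi_{k+1}(x),\zeta_k(x))$ is the unique greedy action.

The exact target $w$ of this policy does not depend on the tag. It solves
$$w=r^{\pi_{k+1}}+\zeta_k/\lambda-(1-\lambda)\zeta_k/\lambda+\gamma P_{k+1}\big((1-\lambda)v_k+\lambda w\big),$$
that is, $w=v_k+(I-\lambda\gamma P_{k+1})^{-1}(b_k+\zeta_k)$. Hence $\tilde v_k$ obeys (2) with error $e_k+(h_{k+1}-(1-\alpha)h_k)/\alpha$, of norm at most $\eta_0+2\eta_0+\eta_0$.

The extra rewards shift the optimal value by $H\max Z/\lambda$, and they shift the value of the chosen policy by no more. So the loss does not decrease.

If $\lambda\gamma<1/2$, absorb $(I-\lambda\gamma P_{k+1})^{-1}\zeta_k$ into $e_k$, which then has norm at most $3\eta_0$. Use the same construction with all terms in $\zeta$ omitted. ∎

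### C.2 Two sources of decline

The following MDPs have a discount factor $\rho\in[1/4,1)$. Put
$$\kappa=1-\lambda\rho\ge\max\{1-\lambda,\,1-\rho\},\qquad\delta=\alpha(1-\rho)/\kappa\le\alpha.$$

A **source** consists of three things:

- an MDP with nonpositive rewards;
- an entry distribution from which some policy earns zero forever;
- a run that is at rest until a starting iteration $k_0$ of our choice, with no direct error on the entry states.

Let $f(i)$ be the mean of $v_{k_0+i}$ under the entry distribution, with $f(i)=f(0)$ for $i\le0$. We require $f$ to be nonpositive and nonincreasing. The source has **depth** $M$ and **duration** $W$ if $f(i)\le f(0)-M$ for all $i\ge W/\alpha$.

**Lemma 12 (The ladder).** *Let $J=\lceil1/(2\kappa)\rceil$. There is a source whose run is a perturbed run with $e_k=0$ and $\|\zeta_k\|=O(1)$, whose rest value is $v_*$, and for which*
$$f(i)=-\frac{\min\{J,\delta i^+\}}{1-\rho}.$$

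*Proof.* For $0\le i<J$, there are three states $o_{i,+1}$, $o_{i,-1}$ and $s_i$. Let $R_i=-i\rho^{-i}$. Transitions are deterministic:

- From $o_{i,\sigma}$, the action *loop* earns $R_i$ and leads to $s_i$.
- From $o_{i,\sigma}$ with $i<J-1$, the action *exit* earns $0$ and leads to $o_{i+1,\sigma}$.
- From $s_i$, one earns $R_i$ and chooses between $o_{i,+1}$ and $o_{i,-1}$.

The entry distribution is uniform on $o_{0,\pm1}$. At iteration $k$, let $t=\min\{J,\delta(k-k_0)^+\}$ and
$$\bar v_i=-\frac{\rho^{-i}\max\{t,i\}}{1-\rho},\qquad G_i=\rho^{-i}(t-i)^+=R_i-(1-\rho)\bar v_i,\qquad G_J=0.$$
With $K=2/(1-\alpha)\le4$, prescribe
$$v_k(o_{i,\sigma})=\bar v_i+\sigma(-1)^k\tfrac\alpha2KG_i,\qquad v_k(s_i)=\bar v_i-G_i/\rho-\tfrac\alpha2KG_{i+1}.$$
The entry value is $\bar v_0$, as claimed.

*Greedy actions.* At $s_i$, choosing $\sigma=(-1)^k$ is greedy. At $o_{i,\sigma}$,
$$Q(\text{loop})=\bar v_i-\rho\tfrac\alpha2KG_{i+1},\qquad Q(\text{exit})=\rho\bar v_{i+1}+\sigma(-1)^k\rho\tfrac\alpha2KG_{i+1}.$$
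If $t<i+1$, then $G_{i+1}=0$ and $\rho\bar v_{i+1}<\bar v_i$, so we choose *loop*. If $t\ge i+1$ and $i<J-1$, then $\rho\bar v_{i+1}=\bar v_i$, so we may choose *exit*. When $t=0$ all residuals vanish, so the rest value is $v_*$.

*Size of the perturbation.* We must bound $\zeta_k=(I-\lambda\rho P_{k+1})\phi_k-b_k$. For $i<J$ we have $\rho^i\ge1-i\kappa\ge1/2$. It follows that
$$0\le G_i\le3/\kappa,\qquad0\le G_i-\rho G_{i+1}\le2,\qquad0\le G_i'-G_i\le2\alpha.$$
In particular $G_{i+1}$, $\rho G_i$, $\lambda\rho G_i$ and $G_i/\rho$ all equal $G_i+O(1)$. The quantity $\bar\phi_i=(\bar v_i'-\bar v_i)/\alpha$ satisfies $\kappa|\bar\phi_i|\le2$, and
$$\phi_k(o_{i,\sigma})=\bar\phi_i-\sigma(-1)^kKG_i+O(1),\qquad\phi_k(s_i)=\bar\phi_i+O(1).$$
There are three cases.

1. At a looping state $o_{i,\sigma}$, we have $G_i\le2$ and $G_{i+1}=0$. Hence $b_k=O(1)$ and $(I-\lambda\rho P_{k+1})\phi_k=\kappa\bar\phi_i+O(1)=O(1)$.

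2. At an exiting state $o_{i,\sigma}$, we have $|b_k|=\frac\alpha2K(G_i-\rho G_{i+1})=O(1)$. Since $\rho\bar\phi_{i+1}=\bar\phi_i$,
$$(I-\lambda\rho P_{k+1})\phi_k=(1-\lambda)\bar\phi_i-\sigma(-1)^kK(G_i-\lambda\rho G_{i+1})+O(1)=O(1).$$

3. At $s_i$, the chosen successor has velocity $\bar\phi_i-KG_i+O(1)$, so $(I-\lambda\rho P_{k+1})\phi_k=KG_i+O(1)$. Also,
$$b_k=G_i+\rho\tfrac\alpha2KG_i+G_i/\rho+\tfrac\alpha2KG_{i+1}=(2+\alpha K)G_i+O(1).$$
The leading terms cancel because $2+\alpha K=K$. ∎

Case 3 is where chattering acts: the state $s_i$ always selects the side whose oscillation is about to turn downwards. The second source does not rely on chattering.

**Lemma 13 (A softmax source).** *Let $0<\tau\le\epsilon/8$ and $\delta\ge\alpha/3$. There is a source with two states and two actions, whose run is a softmax run of (2), with depth $M\asymp\epsilon/(1-\rho)$ and duration $W=O(1)$.*

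*Proof.* Let $\bar h=\epsilon/2$. From either state, action $0$ earns $0$ and leads to state $0$, and action $1$ earns $-\rho\bar h$ and leads to state $1$. The entry is state $1$.

Both states have the same exact target. An error $-(h_{k+1}-(1-\alpha)h_k)/\alpha$ at state $0$ therefore maintains
$$v_k(1)-v_k(0)=h_k:=\bar h\min\{1,\alpha(k-k_0)^+\},$$
and this error has size at most $\epsilon$. Action $1$ has probability $p_k=1/(1+e^{\rho(\bar h-h_k)/\tau})$. Solving for the target gives
$$v_{k+1}(1)=(1-\delta)v_k(1)-\frac{\delta\rho}{1-\rho}\big[p_k\bar h+(1-p_k)(1-\lambda)h_k\big].$$
Start at the rest point of this recursion for $h_k=0$. The bracket is nondecreasing in $k$. Since $\tau\le\rho\bar h$, it starts at no more than $\bar h/(1+e)$, and it is at least $\bar h/2$ after $\lceil1/\alpha\rceil$ iterations. After $\lceil1/\delta\rceil$ further iterations, $v_k(1)$ has fallen by a universal multiple of $\epsilon/(1-\rho)$. ∎

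### C.3 The probe

Suppose a run has entry value $Y_k\le0$, nonincreasing in $k$, with no direct error on the entry states. Suppose also that some policy earns zero forever from the entry.

Add a **probe** state with two actions. The action *follow* earns $0$ and leads to the entry distribution. The action *stay* earns $-g<0$ and remains at the probe. No other state leads to the probe, so the rest of the run is unaffected. The probe receives no error or perturbation, and its initial value is at least $Y_0-g$. When $\tau=0$, we break ties in favor of *follow*. A policy that stays has loss at least $gH$.

**Lemma 14 (The probe).** *Let $\chi_k=(Y_k-Y_{k+1})/(\alpha m)-Y_k/H\ge0$. Suppose that, for some $0\le k_1<k_2$,*
$$\alpha\sum_{k=k_1}^{k_2-1}\chi_k>3g\big(1+\alpha(k_2-k_1)\big).$$
*Then staying is the unique greedy action at some iteration $k\le k_2$.*

*Proof.* Suppose not. Let $u_k=v_k(\text{probe})-Y_k+g$, and let $p_k$ be the probability of staying under $\pi_{k+1}$. For $k\le k_2$ we have $\gamma(u_k-g)\le g$, so $u_k\le3g$ and $p_k\le1/2$. The update at the probe reads
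$$(1-\lambda\gamma p_k)\frac{u_{k+1}-u_k}\alpha=\chi_k-p_kg-(1-\gamma p_k)(u_k-g)\ge\chi_k-(1-\gamma p_k)u_k.\tag{13}$$
Since $u_0\ge0$, induction gives $u_{k+1}\ge(1-\alpha)u_k+\alpha\chi_k\ge0$. Summing over $k_1\le k<k_2$ yields
$$\alpha\sum\chi_k\le u_{k_2}+\alpha\sum u_k\le3g\big(1+\alpha(k_2-k_1)\big),$$
a contradiction. ∎

### C.4 The cascade

Set $q=1/(2m)$, $\rho=\gamma(1-q)$ and $n=\lceil H/m\rceil$. Then
$$\rho\ge\tfrac14,\qquad\tfrac1{2m}\le1-\rho\le\kappa\le\tfrac3{2m},\qquad\delta\ge\tfrac\alpha3.\tag{14}$$

**Lemma 15 (The cascade).** *Take a source with this discount factor $\rho$, depth $M$ and duration $W$. There is an MDP with discount factor $\gamma$, and a run on it with perturbations and errors of the same size, whose loss at some iteration is at least*
$$c\,\frac{H\,nM}{m(\sqrt n+W)}$$
*for a universal $c>0$.*

*Proof.* Take $n$ copies of the source, called stages $1,\dots,n$. Stage $0$ is an absorbing state with reward and value zero. From stage $l\ge1$, each action makes its usual transition with probability $1-q$, and jumps to the entry of stage $l-1$ with probability $q$.

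On stage $l$, we seek values equal to those of the isolated source plus a scalar $w_{l,k}$. Neither this scalar nor the jump changes the differences between action values, so the policies are unchanged. Let $f_{l,k}$ be the entry value of the isolated copy, and put $Y_{l,k}=f_{l,k}+w_{l,k}$ and $Y_{0,k}=0$. Entries carry no direct error, so the update holds on stage $l$ exactly when
$$\kappa\,\frac{w_l'-w_l}\alpha-\lambda\gamma q\,\frac{Y_{l-1}'-Y_{l-1}}\alpha=-(1-\rho)w_l+\gamma qY_{l-1}.$$

Let $K_0=\lambda\gamma q/\kappa$ and $K_1=\gamma q/(1-\rho)\ge K_0$. For $y=w_l-K_0Y_{l-1}$, the equation becomes
$$y'=(1-\delta)y+\delta(K_1-K_0)Y_{l-1}.$$
Start at rest, and extend all sequences as constants to negative times. Then $w_{l,k}=K_1\,\mathbb E\,Y_{l-1,k-N}$, where the delay $N$ is $0$ with probability $K_0/K_1$, and is otherwise geometric on $\{1,2,\dots\}$ with parameter $\delta$. If $N_j$ is a sum of $j$ independent copies of $N$, then
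$$Y_{n,k}=\sum_{j=0}^{n-1}K_1^j\,\mathbb E\,f_{n-j,\,k-N_j}.$$
In particular $Y_{n,k}$ is nonpositive and nonincreasing.

Since $1/K_1\le1+4m/H$, we have $K_1^j\ge e^{-4}$ for $j<n$. Since $\mathbb EN^2\le2/\delta^2$, Chebyshev's inequality and (14) give $|N_j-\mathbb EN_j|\le6\sqrt n/\alpha$ with probability at least $1/2$.

Start stage $n-j$ at iteration $k^*-\lfloor\mathbb EN_j\rfloor$, with $k^*$ large, and put $L=\lceil(6\sqrt n+W+1)/\alpha\rceil$. On the event just described, $f_{n-j,k-N_j}$ falls by at least $M$ between $k=k^*-L$ and $k=k^*+L$. Hence
$$Y_{n,k^*-L}-Y_{n,k^*+L}\ge\tfrac12e^{-4}nM.$$
Attach a probe to stage $n$. As $1+2\alpha L=O(\sqrt n+W)$, Lemma 14 applies with $g=c\,nM/(m(\sqrt n+W))$. ∎

### C.5 Proof of Theorem 7

First attach a probe to a single ladder with $\rho=\gamma$. Once $t=J$, we have $\chi_k=J\ge m/2$. Lemma 14, with a window of $\lceil1/\alpha\rceil$ iterations and $g=J/7$, gives a loss of at least $mH/14$.

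Next use ladders in the cascade. By (14), $J\asymp m$, so the ladder has depth $M=J/(1-\rho)\asymp m^2$ and duration $W=3J\asymp m$. Lemma 15 gives a loss of order at least
$$H\,\frac{nm}{\sqrt n+m}\asymp H\min\big\{\sqrt{mH},\,H/m\big\}.$$
Keep whichever of the two constructions gives the larger loss.

Both start from $v_*$, and reach this loss in finitely many iterations with $\|\zeta_k\|=O(1)$. Afterwards, set all perturbations to zero. By Lemma 2 the values converge to $v_*$, so one direct error of norm at most $1$ eventually restores $v_*$ exactly. Repeat the episode forever. The reward perturbations take finitely many values, so Lemma 11 applies. Finally, multiply all rewards, values and errors by a universal multiple of $\epsilon$. ∎

### C.6 Proof of Theorem 9(ii)

Use the source of Lemma 13 in the cascade. By (14), $M\asymp\epsilon m$ and $W=O(1)$. Lemma 15 gives a loss of order at least $\epsilon H\sqrt n\asymp\epsilon H\sqrt{H/m}$.

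To repeat the episode, set the errors to zero. Then $h_k\to0$ in each stage, and the stable linear recursions above bring all stages towards their rest point. One small error restores that point exactly. While $u_k<0$ at the probe, staying is not greedy and (13) shows that $u_k$ does not decrease. Errors $+\epsilon$ at the probe therefore make $u_k\ge0$ in finitely many iterations, after which the episode can start again. ∎

## D. Proof of Theorem 10 (sampled targets)

We use limiting trajectories, as in Benaïm et al. (2005). Since $\|\hat w_k\|\le m\max|r|+\beta\|v_k\|$, the iterates are bounded by a deterministic constant. So are the martingale differences $\xi_{k+1}=\hat w_k-T_\lambda^{\pi_{k+1}}v_k$. Almost surely, $\sum\alpha_k\xi_{k+1}$ and $\sum\alpha_kP_{k+1}\xi_{k+1}$ therefore converge. Fix such an outcome.

Let $\bar v$ be an accumulation point of $(v_k)$. Interpolate $v_k$ linearly at the times $\sum_{i<k}\alpha_i$. By the Arzelà–Ascoli theorem, suitable translates converge locally uniformly to a bounded Lipschitz path $v(t)$, $t\in\mathbb R$, with $v(0)=\bar v$. Put $b=Sv-v$ and $z=v-\lambda Sv$. By (1), it suffices to bound $\|v(0)-v_*\|$ and $b(0)$.

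**Greedy policies.** Identities (6) and (7) hold with step $\alpha_k$ and $\zeta_k=(I-\lambda\gamma P_{k+1})(\epsilon_{k+1}+\xi_{k+1})$. Sum them over time intervals and use $c_k\ge0$. The noise sums vanish in the limit, so for almost every $t$,
$$\dot b\ge-b-\beta\|b^-\|-2\epsilon,\qquad\psi:=\dot z-b\le2\epsilon.$$
Let $\mu=\sup_t\|b(t)^-\|$. Integrating the first inequality from $-\infty$ gives $\mu\le\beta\mu+2\epsilon$, that is, $\mu\le2\epsilon H/m$.

Now take a time $t$ at which $v$ and $Tv$ are differentiable and $\psi\le2\epsilon$. Near $v(t)$, only policies that are greedy for $v(t)$ can be greedy. Passing to the limit in difference quotients of (8) therefore gives
$$\dot v=\sum_\pi w_\pi(I-\lambda\gamma P^\pi)^{-1}b+e,\qquad\|e\|\le\epsilon,$$
where $w$ is a probability distribution on the policies greedy for $v(t)$.

For each such $\pi$, the nonnegative function $Tv-T^\pi v$ vanishes at $t$, so its derivative does too. Hence $\dot z=(I-\lambda\gamma P^\pi)\dot v$ for all these policies, and
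$$e=\sum_\pi w_\pi(I-\lambda\gamma P^\pi)^{-1}\psi\le\psi+2\epsilon(m-1).$$
Thus $\dot z=F(z)-z+\psi$ with $\|\psi\|\le2m\epsilon$ almost everywhere.

Sample $z$ at the times $jh$, $j\in\mathbb Z$. Apply the two-sided form of Lemma 5 with step $h$ and $E=2m\epsilon+o(1)$, and let $h\to0$. With Lemma 3, this gives
$$\|v(0)-v_*\|\le2\epsilon mH,\qquad\|b(0)\|\le8\epsilon\sqrt{mH}.$$
Together with the bound on $\mu$ and (1), this proves the first claim.

**Softmax policies.** By (12), $c_k\to0$. So (7) gives $\dot z=F(z)-z+\psi$ with $\|\psi\|\le\eta$. The same sampling argument yields $\|b(0)\|\le4\eta\sqrt{H/m}$. Hence $\|T\bar v-\bar v\|\le5\eta\sqrt{H/m}$, and (1) concludes. ∎

## E. Proof of Proposition 1 (full steps)

Only the lower bound needs proof. Fix $0<\epsilon'<\epsilon$, and let $g_0=0$ and $g_{i+1}=\gamma(g_i+2\epsilon')$. The states are $0,\dots,n$, and state $0$ is absorbing with reward $0$. At $i\ge1$, one may move to $i-1$ with reward $0$, or stay with reward $-g_i$. Thus $v_*=0$. Let $\epsilon_k(i)=\epsilon'$ for $i>k$ and $\epsilon_k(i)=-\epsilon'$ otherwise, and take $v_0=\epsilon_0$.

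Write $Du(i)=u(i)-u(i-1)$, with $Du(0)=0$. We claim that for $k<n$, $\gamma Dv_k(i)\le g_i$ for all $i$, with equality at $i=k+1$. This holds for $k=0$. If it holds for $k$, we may take for $\pi_{k+1}$ the policy that stays at $k+1$ only. Let $w$ be its exact target and $y=(1-\lambda)v_k+\lambda w$, so that $w=T^{\pi_{k+1}}y$. Then
$$Dw(i)=\begin{cases}\gamma Dy(k+1)+\gamma Dy(k)-g_{k+1}&\text{if }i=k+1,\\ g_{k+1}&\text{if }i=k+2,\\ \gamma Dy(i-1)&\text{for other }i\ge1.\end{cases}$$
Induction on $i$ gives $Dw(i)\le g_{i-1}$, and hence $\gamma Dy(i)\le g_i$. At $i=k+1$ this uses
$$(1-\lambda\gamma)Dw(k+1)\le g_k-\lambda g_{k+1}\le(1-\lambda\gamma)g_k.$$
Adding $\epsilon_{k+1}$ changes only the difference at $k+2$, which becomes $g_{k+1}+2\epsilon'$. This proves the claim for $k+1$.

The policy $\pi_n$ has loss $g_nH$. After it, use zero errors until the exact target is within $\epsilon-\epsilon'$ of $v_*$, which happens by Lemma 2. One admissible error then restores $v_0$, and the episode repeats. Letting $n\to\infty$ and $\epsilon'\to\epsilon$ gives $2\gamma\epsilon H^2$. ∎
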